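\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}

\title{A Close Call:\\ Optimal Security-Bid Auctions under Ordered Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize revenue over all mechanisms in the security-bid model of DeMarzo, Kremer and Skrzypacz (2005), with independent private types, strictly increasing likelihood ratios, monotone securities and no subsidies. We use one further condition on cash flows, ordered concavity, which every scale family and exponential family in the model satisfies. For any number of bidders and any compactly supported priors, identical or not, there is then an optimal auction in which the winner pays an equity share plus a call option, both fixed by his own bid. Its winning probabilities are monotone and maximize a concave functional, built from a formula for the least rent of each type. If mean cash flows can be arbitrarily small, ordered concavity is also necessary for this formula to hold in general. The first-price auction with calls alone, given a reserve, is optimal for smooth scale families when bidders are numerous and share a log-concave prior with values bounded away from zero. It can also be very poor. For three or more bidders and any cash-flow family whose means range over $(0,\infty)$, there are an investment and a prior for which all its symmetric equilibria earn an arbitrarily small fraction of the revenue of a cash auction.
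\end{abstract}

\newpage

\begin{flushright}
\begin{minipage}{0.62\textwidth}
\small\itshape
Natura enim non nisi parendo vincitur.\\[0.5ex]
\upshape Nature is conquered only by obeying her.\\[0.5ex]
--- Francis Bacon, \emph{Novum Organum} (1620), Book~I, Aphorism~III
\end{minipage}
\end{flushright}
\vspace{2ex}

\section{Introduction}

The seller of an oil lease, a patent or a firm can be paid with a claim on the cash flow that the buyer will generate, and can earn more in this way than with cash \citep{Hansen}. She must then decide who wins and which claim the winner hands over. For cash payments her problem was solved by \citet{Myerson}. This paper studies it when every monotone security is available.

The standard guide is the ranking of \citet{DKS}, henceforth DKS. Steeper securities raise more revenue, and a first-price auction with call options is the best symmetric mechanism in which the highest type wins. \citet{Orrillo} shows that the strict monotone likelihood ratio property (SMLRP) does not give the strict comparison of slopes used in DKS, and he recovers the ranking of securities without it. For first-price auctions, both papers maintain Assumption~C of DKS: the winner's profit, where positive, is log-supermodular in his bid and his type.

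For calls this assumption is substantive. A bidder who offers a lower strike wins more often. He therefore sinks the investment more often when the cash flow is low, profits more often when it is moderate, and may keep less when it is high. The difference between the two payoffs can change sign twice, and likelihood ratios control only one change of sign. Incentive constraints between distant types may then bind.

We treat all the incentive constraints, and we do not require the allocation to be efficient or the bidders to be symmetric. The SMLRP is assumed throughout. Our additional condition, \emph{ordered concavity}, says that as the type varies, the expected cash flow capped at one level is a concave function of the expected cash flow capped at any higher level. Scale families and exponential families satisfy it (Proposition~\ref{prop:oc}). The results are as follows.
\begin{itemize}
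\item Under ordered concavity, any non-decreasing winning probabilities can be implemented so as to minimize the rents of all types at once. The least rents have an explicit formula. If mean cash flows can be arbitrarily small, ordered concavity is necessary for the formula to hold for all investments and allocations (Theorem~\ref{thm:rent}).
\item Under ordered concavity, for arbitrary independent, compactly supported priors, there is a revenue-maximizing mechanism in which the winner pays equity plus one call, on terms set by his own report. Its winning probabilities are non-decreasing and solve a concave program in which securities are no longer choice variables (Theorem~\ref{thm:opt}). A symmetric optimum may need the equity share (Example~\ref{ex:equity}).
\item For a smooth scale family and a common log-concave prior with values bounded away from zero, the first-price auction with calls and a reserve is optimal among all mechanisms once there are enough bidders (Theorem~\ref{thm:reserve}).
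\item Without Assumption~C the ranking by steepness can be reversed, by any factor. For $n\ge3$ and every cash-flow family whose means range over $(0,\infty)$, there are an investment and a prior for which all symmetric equilibria of the first-price auction with calls earn an arbitrarily small fraction of the cash revenue (Theorem~\ref{thm:reverse}).
\end{itemize}

The role of equity is geometric. Plot the payoff from a contract against the true type. Given a winning probability and the rent of one type, a call gives the curve that is lowest for all higher types, but it may attract lower types. When it does, we replace part of the call by equity until the curve touches, without crossing, the curve of a contract already offered to a lower type. The new contract then adds nothing to anyone's rent. As in \citet{Orrillo}, the argument uses signs and needs no derivatives. Here a zero that is not transversal is the object to be constructed.

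Optimal auctions within the class of equity payments are characterized by \citet{Liu} and \citet{LiuBernhardt}. \citet{AHW} rank securities in second-price auctions. That calls minimize the payoff of higher types is the insight of DKS. Working with all downward constraints, and verifying the upward ones afterwards, goes back to \citet{Moore} and \citet{MatthewsMoore}; the latter also exploit payoff curves that cross at most twice. \citet{Yang} proves that downward constraints suffice in quasilinear screening with increasing differences and a condition on the surplus. Our formula for rents is a nonlinear relative of the chain construction of \citet{Rochet}. Screening with a one-dimensional allocation and no single crossing is studied by \citet{AraujoMoreira} and \citet{APV}, while \citet{Orrillo2} derives global incentive compatibility from likelihood ratios when marginal payoffs cross once. Ordered concavity is an integrated form of the no-upward-crossing condition of \citet{ChadeSwinkels}. We know of no earlier characterization of the optimal auction over all feasible securities in the model of DKS.

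The analysis has limits. Bidders are risk neutral, there is no moral hazard, and the seller cannot subsidize the investment, which would let her extract almost all the surplus \citep{Cremer}. We solve the concave program explicitly only in the setting of Theorem~\ref{thm:reserve}. The necessity of ordered concavity concerns the formula for rents; we do not describe the optimal securities when it fails.

\section{Definitions}

A project requires an investment $X>0$ from the winner. A bidder's type is the mean $\theta$ of the cash flow $Z$ that he would generate, so his value is $\theta-X$, the signal of DKS. For $\theta$ in an interval $\Theta\subseteq(0,\infty)$, $Z$ has a positive density $k(\cdot|\theta)$ on $(0,\infty)$. We call $k$ the \emph{kernel} and assume everywhere:
\begin{itemize}
\item[] \emph{SMLRP}: for $s<t$, the ratio $k(z|t)/k(z|s)$ is strictly increasing in $z$.
\end{itemize}
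The type is drawn from a distribution $F$ on a compact set $T\subset\Theta\cap[X,\infty)$. The pairs $(\theta_i,Z_i)$ of the $n$ bidders are independent. The primitives $X,k,T,F$ may differ across bidders; we drop the index when discussing one of them.

Let $G(z|\theta)=\Pr(Z>z\,|\,\theta)$. For $s<t$, the ratio
\[
r_{st}(z)=G(z|t)/G(z|s)
\]
is the mean, under $s$, of the likelihood ratio conditional on $Z>z$. It is therefore strictly increasing, with $r_{st}(0)=1$. For $\kappa\in[0,\infty]$ put
\[
m(\kappa,\theta)=E[\min(Z,\kappa)\,|\,\theta]=\int_0^\kappa G(z|\theta)\,dz,\qquad \pi(\kappa,\theta)=m(\kappa,\theta)-X .
\]
Thus $\pi(\kappa,\theta)$ is the profit of a winner who gives the seller a call with strike $\kappa$. The function $m$ is continuous on $[0,\infty]\times\Theta$. For $\kappa>0$ it is strictly increasing and $1$-Lipschitz in each argument, and $m(\infty,\theta)=\theta$.

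As in DKS, a security $S$ is \emph{feasible} if $0\le S(z)\le z$ and both $S(z)$ and $z-S(z)$ are non-decreasing. A \emph{mechanism} maps reported types to a lottery over the winner, if any, and the feasible security he pays. We also allow non-negative cash payments by winners and losers. A mechanism is \emph{admissible} if it is Bayesian incentive compatible and interim individually rational, and \emph{optimal} if it maximizes expected revenue among admissible mechanisms.

A report determines a winning probability $x$, an expected cash payment $P\ge0$, and the function $R(z)=E[\mathbf 1_{\{\mathrm{win}\}}(z-S(z))]$, which is Lipschitz with $R(0)=0$ and $0\le R'\le x$. The payoff of type $\theta$ from this report is
\begin{equation}\label{eq:curve}
W(\theta)=\int_0^\infty R'(z)\,G(z|\theta)\,dz-xX-P .
\end{equation}
Let $\A(x)$ be the set of all \emph{curves} of the form \eqref{eq:curve}. They are non-decreasing and $x$-Lipschitz, and for $\lambda\in[0,1]$,
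\begin{equation}\label{eq:mix}
\lambda\A(x)+(1-\lambda)\A(x')\subseteq\A\big(\lambda x+(1-\lambda)x'\big).
\end{equation}

\begin{definition}
A \emph{menu} with probabilities $q:T\to[0,1]$ is a family of curves $W_\theta\in\A(q(\theta))$, $\theta\in T$. Its \emph{rents} are $U(\theta)=W_\theta(\theta)$. It is \emph{admissible} if $U\ge0$ and $W_s\le U$ on $T$ for every $s\in T$.
\end{definition}

A mechanism is admissible exactly when each bidder faces an admissible menu. The rents are then $1$-Lipschitz, and expected revenue is
\begin{equation}\label{eq:rev}
\sum_i E\big[q_i(\theta_i)(\theta_i-X_i)-U_i(\theta_i)\big].
\end{equation}

\begin{definition}
For $\alpha\in[0,1]$ and $\kappa\in[0,\infty]$, the \emph{equity--call security} is
\[
S_{\alpha,\kappa}(z)=(1-\alpha)z+\alpha(z-\kappa)^+ .
\]
With winning probability $x$ it gives the \emph{equity--call curve} $x\,(\alpha m(\kappa,\cdot)-X)$. For $\alpha=1$ this is the \emph{call curve} $x\pi(\kappa,\cdot)$. An \emph{equity--call auction} is an admissible mechanism without cash payments in which the winner pays $S_{\alpha,\kappa}$, with $(\alpha,\kappa)$ determined by his identity and his own report.
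\end{definition}

\section{A lower bound on rents}

Part (b) of the first lemma is the extremal property of calls in DKS, in a form without derivatives.

\begin{lemma}\label{lem:call}
Let $W\in\A(x)$, $\kappa\in[0,\infty]$ and $s<t$.
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, then $W(t)-x\pi(\kappa,t)\ge r_{st}(\kappa)\big[W(s)-x\pi(\kappa,s)\big]$.
\item[(b)] If $W(s)\ge x\pi(\kappa,s)$, then either $W(t)>x\pi(\kappa,t)$ or $W=x\pi(\kappa,\cdot)$.
\item[(c)] If $0<\kappa<\kappa'\le\infty$, then $m(\kappa,\cdot)/m(\kappa',\cdot)$ is strictly decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi=R'-x\mathbf 1_{[0,\kappa]}$ is non-positive below $\kappa$ and non-negative above it, and $W(\theta)-x\pi(\kappa,\theta)=\int\psi\,G(\cdot|\theta)-P$. The left side of (a) minus the right side is
\[
\int_0^\infty\psi(z)\big[r_{st}(z)-r_{st}(\kappa)\big]G(z|s)\,dz+\big(r_{st}(\kappa)-1\big)P .
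\]
This is non-negative, and positive unless $\psi=0$ almost everywhere. In the latter case the hypothesis of (b) forces $P=0$. If $\kappa=\infty$, then $\psi\le0$, and the same hypothesis forces $\psi=0$ almost everywhere and $P=0$. This proves (a) and (b). Part (c) follows from $m(\kappa,t)<r_{st}(\kappa)\,m(\kappa,s)$ and $m(\kappa',t)-m(\kappa,t)>r_{st}(\kappa)\,[m(\kappa',s)-m(\kappa,s)]$.
\end{proof}

For $s\in T$ and $0\le y\le x(s-X)$, let $C_{x,s,y}$ be the call curve with probability $x$ that takes the value $y$ at $s$. If $x>0$, its strike is the unique solution of $x\pi(\kappa,s)=y$. If $x=0$, the curve is zero. For $t\ge s$ we have $0\le C_{x,s,y}(t)\le x(t-X)$, and $C_{x,s,y}(t)$ is non-decreasing in $y$ and continuous in $(x,y)$.

\begin{definition}
Let $q:T\to[0,1]$ be non-decreasing. A \emph{chain} ending at $t$ is a finite sequence $\theta_0<\dots<\theta_N=t$ in $T$, with $N\ge0$. Its \emph{value} is $y_N$, where
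\[
y_0=0,\qquad y_{j+1}=C_{q(\theta_j),\,\theta_j,\,y_j}(\theta_{j+1}).
\]
We write $U_q(t)$ for the supremum of the values of the chains ending at $t$.
\end{definition}

When $T$ is finite, $U_q$ is zero at the lowest type and is then computed in one pass:
\[
U_q(t)=\max_{s<t}\ q(s)\,\pi(\kappa_s,t),\qquad\text{where}\quad q(s)\,\pi(\kappa_s,s)=U_q(s).
\]

\begin{proposition}\label{prop:lower}
Every admissible menu with non-decreasing probabilities $q$ has rents $U\ge U_q$.
\end{proposition}

\begin{proof}
Along a chain, $U(\theta_0)\ge0=y_0$. If $U(\theta_j)\ge y_j$, then incentive compatibility and Lemma~\ref{lem:call}(b) give $U(\theta_{j+1})\ge W_{\theta_j}(\theta_{j+1})\ge y_{j+1}$.
\end{proof}

\section{Ordered concavity and the least rents}

\begin{definition}
The kernel satisfies \emph{ordered concavity} (OC) if, for all $0<\kappa<\kappa'\le\infty$, $m(\kappa,\cdot)$ is a concave function of $m(\kappa',\cdot)$ on $\Theta$.
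\end{definition}

For smooth kernels, OC asks that $\int_0^\kappa\partial_\theta G(z|\theta)\,dz$ be log-supermodular in $(\kappa,\theta)$. The condition of \citet{ChadeSwinkels} asks this of the integrand.

We will use the following description of a failure of OC. Some chord of the path $\theta\mapsto(m(\kappa',\theta),m(\kappa,\theta))$ then passes strictly above a point of the path. Its slope $\beta$ lies in $(0,1)$, because $m(\kappa,\cdot)$ and $m(\kappa',\cdot)-m(\kappa,\cdot)$ are strictly increasing. Hence there are $s<\theta<t$ such that $h=m(\kappa,\cdot)-\beta m(\kappa',\cdot)$ satisfies
\begin{equation}\label{eq:dip}
h(s)=h(t)>h(\theta)=\min_{[s,t]}h .
\end{equation}

\begin{proposition}\label{prop:oc}
A kernel with the SMLRP satisfies OC in each of the following cases:
\begin{enumerate}
\item[(a)] it is a scale family, that is, $Z=\theta\zeta$ with the law of $\zeta$ independent of $\theta$;
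\item[(b)] it is totally positive of order three, as is every exponential family $k(z|\theta)=c_1(\theta)c_2(z)e^{d_1(\theta)d_2(z)}$ with $d_1,d_2$ increasing.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $\partial_\theta m(\kappa,\theta)=E[\zeta\mathbf 1_{\{\theta\zeta<\kappa\}}]=\theta^{-1}\int_0^\kappa zk(z|\theta)\,dz$. The slope of the path is therefore $\int_0^\kappa zk(z|\theta)\,dz\big/\int_0^{\kappa'}zk(z|\theta)\,dz$. It is decreasing in $\theta$ by the argument of Lemma~\ref{lem:call}(c), with the likelihood ratio in place of $r_{st}$.

(b) We use the variation-diminishing theorem \citep[Chapter~5, Theorem~3.1]{Karlin}. If a function has at most two changes of sign, its integral against a kernel that is totally positive of order three has no more; and if the two numbers agree, the signs occur in the same order. For any constant $c$, the function $\min(z,\kappa)-\beta\min(z,\kappa')-c$ first increases and is then non-increasing. So it has at most two changes of sign, and if it has two, the order is $-,+,-$. Under \eqref{eq:dip}, with $h(\theta)<c<h(s)$, its expectation $h-c$ has signs $+,-,+$, which is impossible.
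\end{proof}

\begin{example}[The SMLRP does not imply OC]
Let $Z$ be exponential with mean $\theta$ for $\theta\le1$, and gamma with shape $\theta$ and scale $1$ for $\theta\ge1$. The SMLRP holds. At $\theta=1$ the left and right derivatives of $m(\kappa,\cdot)$ are $E[(\kappa-Z)^+(1-Z)]$ and $E[(\kappa-Z)^+(E\log Z-\log Z)]$. Since $E\log Z>-1$, the second is larger when $\kappa<e^{-2}$. Thus OC fails with $\kappa'=\infty$.
\end{example}

The next lemma is the main step. Either a call attracts no lower type, or some equity--call contract attracts no other type at all.

\begin{lemma}[Tangency]\label{lem:tan}
Assume OC. Let $B$ be a call curve with probability $x^*$, let $\theta\in T$ satisfy $B(\theta)\ge0$, and let $x\in[x^*,1]$. Put $C=C_{x,\theta,B(\theta)}$. At least one of the following holds:
\begin{enumerate}
\item[(a)] $C\le B$ at all types of $T$ up to $\theta$;
\item[(b)] some equity--call curve $W$ with probability $x$ satisfies $W(\theta)=B(\theta)$ and $W\le B$ on all of $T$.
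\end{enumerate}
\end{lemma}

\begin{proof}
If $x^*=0$, then $B=0$ and (a) holds because $C$ is non-decreasing. Otherwise let $\kappa^*$ and $\kappa_C$ be the strikes of $B$ and $C$. Since $x\pi(\kappa_C,\theta)=x^*\pi(\kappa^*,\theta)\ge0$, we have $0<\kappa_C\le\kappa^*$. For $\kappa\in[\kappa_C,\kappa^*]$ let $\alpha_\kappa=m(\kappa_C,\theta)/m(\kappa,\theta)\in(0,1]$. The equity--call curve with probability $x$ and parameters $(\alpha_\kappa,\kappa)$ exceeds $B$ by
\[
D_\kappa=x\alpha_\kappa\,m(\kappa,\cdot)-x^*m(\kappa^*,\cdot)-(x-x^*)X .
\]
We have $D_\kappa(\theta)=0$, and by OC, $D_\kappa$ is a concave function of $m(\kappa^*,\cdot)$. So if $D_\kappa$ is positive at some type below $\theta$, it is negative at every type above $\theta$.

At $\kappa=\kappa^*$, the equation $D_\kappa(\theta)=0$ gives $x\alpha_\kappa\ge x^*$, so $D_{\kappa^*}$ is non-decreasing. The set of $\kappa$ for which $D_\kappa\le0$ at all types of $T$ below $\theta$ is therefore non-empty. It is closed, and we let $\hat\kappa$ be its least element. If $\hat\kappa=\kappa_C$, then (a) holds. If not, every $D_\kappa$ with $\kappa<\hat\kappa$ is negative above $\theta$. By continuity $D_{\hat\kappa}\le0$ above $\theta$ as well as below it, which is (b).
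\end{proof}

\begin{theorem}\label{thm:rent}
Assume the SMLRP, and consider the statements:
\begin{enumerate}
\item[(i)] for every $X>0$, every compact $T\subset\Theta\cap[X,\infty)$ and every non-decreasing $q:T\to[0,1]$, some admissible menu has probabilities $q$ and rents $U_q$;
\item[(ii)] the kernel satisfies OC.
\end{enumerate}
Then (ii) implies (i), with a menu of equity--call curves whose parameters are Borel functions of the type. If $\inf\Theta=0$, then (i) and (ii) are equivalent.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). \emph{Step 1: finitely many types.} Take $\theta_0<\dots<\theta_N$ in $T$ and put $x_j=q(\theta_j)$. We treat the types in increasing order and keep a list of call curves, which at first contains only the zero curve. At stage $j$, let $B$ be a listed curve that is highest at $\theta_j$, and put $u_j=B(\theta_j)\ge0$. The probability of $B$ is at most $x_j$, so Lemma~\ref{lem:tan} applies at $\theta_j$ with $x=x_j$. If (a) holds, set $W_j=C$ and add $C$ to the list. Otherwise let $W_j$ be the curve in (b), and leave the list unchanged. In both cases $W_j(\theta_j)=u_j$.

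Every $W_i$ lies below the upper envelope of the final list. A curve added at a stage $i\ge j$ lies below an earlier curve at $\theta_j$, so the final envelope equals $u_j$ there. Hence $W_i(\theta_j)\le W_j(\theta_j)$ for all $i,j$. Moreover, $u_j$ is either $0$ or $C_{x_i,\theta_i,u_i}(\theta_j)$ for some $i<j$. By induction it is the value of a chain, so $u_j\le U_q(\theta_j)$.

\emph{Step 2: all types.} Equity--call menus with probabilities $q$ are indexed by the compact product space $([0,1]\times[0,\infty])^T$. For $s,t\in T$, the conditions $W_s(t)\le W_t(t)$ and $0\le W_t(t)\le U_q(t)$ define a closed subset. By Step~1, any finitely many of these subsets have a common point, so all of them do. The resulting menu is admissible, and its rents equal $U_q$ by Proposition~\ref{prop:lower}. In particular $U_q$ is continuous.

\emph{Step 3: measurability.} Consider the set of $(\theta,x,\alpha,\kappa)$ such that $x(\alpha m(\kappa,\cdot)-X)\le U_q$ on $T$, with equality at $\theta$. It is compact, so the lexicographically largest $(\alpha,\kappa)$ in a non-empty section is a Borel function of $(\theta,x)$. Evaluate it at $x=q(\theta)$, where the section is non-empty by Step~2.

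(i)$\Rightarrow$(ii). Suppose that $\inf\Theta=0$ and that \eqref{eq:dip} holds. By $h(t)>h(\theta)$ and Lemma~\ref{lem:call}(c),
\[
\beta<\frac{m(\kappa,t)-m(\kappa,\theta)}{m(\kappa',t)-m(\kappa',\theta)}<\frac{m(\kappa,\theta)}{m(\kappa',\theta)},
\]
so $h(\theta)>0$. Let $X=h(\theta)/(1-\beta)$, $B=\beta\pi(\kappa',\cdot)$ and $C=\pi(\kappa,\cdot)$. Then $C-B=h-h(\theta)$ is non-negative on $[s,t]$, zero at $\theta$ and positive at $s$. Also $(1-\beta)\pi(\kappa',s)>C(s)-B(s)>0$. Since $m(\kappa',u)\le u$ and $\inf\Theta=0$, there is $\theta_L\in[X,s)$ with $\pi(\kappa',\theta_L)=0$. Let $T=[\theta_L,t]$, with $q=\beta$ below $\theta$ and $q=1$ on $[\theta,t]$.

Consider any chain. If $\theta_j<\theta$ and $y_j\le B(\theta_j)$, then $y_{j+1}\le B(\theta_{j+1})$. If $\theta_j\ge\theta$ and $y_j\le C(\theta_j)$, then $y_{j+1}\le C(\theta_{j+1})$. Since $B\ge0$ on $T$ and $B\le C$ on $[\theta,t]$, induction gives $U_q(s)\le B(s)$ and $U_q(t)\le C(t)$. The chain $(\theta_L,\theta)$ gives $U_q(\theta)\ge B(\theta)=C(\theta)$.

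An admissible menu with rents $U_q$ would thus have $W_\theta(\theta)\ge C(\theta)$ and $W_\theta(t)\le C(t)$. By Lemma~\ref{lem:call}(b), $W_\theta=C$. But then $W_\theta(s)>B(s)\ge U_q(s)$, a contradiction.
\end{proof}

Without single crossing we cannot presume that admissible menus have monotone probabilities. The same construction supplies the comparison needed to handle the others.

\begin{proposition}[Comparison]\label{prop:comp}
Assume OC. Let $(\tilde W_\theta)$ be an admissible menu with arbitrary probabilities $\tilde q$ and rents $\tilde U$. If $q$ is non-decreasing and $0\le q(\theta)\le\sup_{s\le\theta}\tilde q(s)$ for all $\theta\in T$, then $U_q\le\tilde U$.
\end{proposition}

\begin{proof}
Since $U_{cq}=cU_q$ for $c\in(0,1)$, we may replace $q$ by $cq$ and let $c\to1$ at the end. So assume that for each $\theta$ there is $s\le\theta$ with $\tilde q(s)\ge q(\theta)$. Fix a chain $\theta_0<\dots<\theta_N$ and run Step~1 above on its points. We show by induction that every listed curve lies below $\tilde U$ on $T$. This holds for the zero curve.

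Suppose $C$ is added at stage $j$, and let $B\le\tilde U$ be the listed curve used at that stage. Up to $\theta_j$ we have $C\le B\le\tilde U$. Choose $s\le\theta_j$ with $\tilde q(s)\ge x_j$. The probability of $B$ is at most $x_j$, so by \eqref{eq:mix} some mixture $M=\lambda B+(1-\lambda)\tilde W_s$ belongs to $\A(x_j)$. It satisfies $M\le\tilde U$ and
\[
M(s)=\lambda B(s)+(1-\lambda)\tilde U(s)\ge B(s)\ge C(s).
\]
Lemma~\ref{lem:call}(b) gives $C\le M\le\tilde U$ above $s$, which completes the induction.

Hence $u_N\le\tilde U(\theta_N)$. By Proposition~\ref{prop:lower}, applied to the finite menu, the value of the chain is at most $u_N$.
\end{proof}

\section{The optimal auction}

Call a profile $q=(q_1,\dots,q_n)$ \emph{attainable} if it lists the interim winning probabilities of some allocation rule. Changing each $q_i$ on an $F_i$-null Borel set preserves attainability. Indeed, if bidder $i$ alone reports in his null set, let him win with probability $q_i(\theta_i)$ and let nobody else win; if several do so, let nobody win. Let $\mathcal Q$ be the convex set of attainable profiles with non-decreasing components, and define on it
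\[
\Phi(q)=\sum_{i=1}^n\int_{T_i}\big[q_i(\theta)(\theta-X_i)-U_{q_i}(\theta)\big]\,dF_i(\theta),
\]
where $U_{q_i}$ is computed from the primitives of bidder $i$.

\begin{theorem}\label{thm:opt}
Suppose that each bidder's kernel satisfies the SMLRP and OC, and let the $F_i$ be arbitrary distributions on the compact sets $T_i$.
\begin{enumerate}
\item[(a)] For every admissible mechanism there is an equity--call auction with non-decreasing winning probabilities that creates at least as much expected surplus and gives no type of any bidder a higher rent.
\item[(b)] $\Phi$ is concave and attains its maximum on $\mathcal Q$. This maximum is the optimal revenue, and every maximizer is implemented by an optimal equity--call auction.
\item[(c)] In every optimal mechanism, the winning probabilities and the rents agree almost surely with $q_i$ and $U_{q_i}$, for some maximizer $q$ of $\Phi$.
\end{enumerate}
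\end{theorem}

\begin{proof}
\emph{Step 1: implementation.} Let $q\in\mathcal Q$. Combine an allocation rule that attains $q$ with the securities of Theorem~\ref{thm:rent}. This is an equity--call auction with rents $U_{q_i}$, and by \eqref{eq:rev} its revenue is $\Phi(q)$.

\emph{Step 2: rearrangement.} Take an admissible mechanism and a bidder with probabilities $\tilde q$ and rents $\tilde U$. Let $Q$ be the left-continuous quantile function of the random variable $\tilde q(\theta)$, with $Q(0)=0$. If $\theta$ is an atom of $F$, let $q(\theta)$ be the average of $Q$ over $(F(\theta-),F(\theta)]$. Otherwise let $q(\theta)=Q(F(\theta))$. Then $q$ is non-decreasing. If $\omega$ is uniform on $(0,1)$ and $\theta=F^{-1}(\omega)$, then $q(\theta)=E[Q(\omega)|\theta]$ almost surely.

The profile so obtained is attainable. To see this, couple $\omega$ with a variable $\tilde\theta$ of law $F$ such that $\tilde q(\tilde\theta)=Q(\omega)$. When a bidder reports $\theta$, draw $\tilde\theta$ from its conditional law given $\theta$, independently across bidders, and apply the original allocation rule to the draws. The bidder wins with probability $E[\tilde q(\tilde\theta)|\theta]=q(\theta)$ almost surely.

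\emph{Step 3: rents and surplus.} Fix $\theta$ and let $\sigma=\sup_{s\le\theta}\tilde q(s)$. The event $\{\tilde q\le\sigma\}$ has probability at least $F(\theta)$, so $q(\theta)\le Q(F(\theta))\le\sigma$. Proposition~\ref{prop:comp} gives $U_q\le\tilde U$. Next, for every $u$,
\begin{equation}\label{eq:tail}
E\big[q(\theta)\mathbf 1_{\{\theta>u\}}\big]=\int_{F(u)}^1Q(\omega)\,d\omega\ \ge\ E\big[\tilde q(\theta)\mathbf 1_{\{\theta>u\}}\big],
\end{equation}
because the middle term bounds the integral of $\tilde q$ over any event of probability $1-F(u)$. Integrating over $u\ge X$ gives $E[q(\theta)(\theta-X)]\ge E[\tilde q(\theta)(\theta-X)]$. With Step~1 this proves (a), and shows that the supremum of revenue is $\sup_{\mathcal Q}\Phi$.

If the original mechanism is optimal, then $q$ maximizes $\Phi$, $U_q=\tilde U$ almost surely, and \eqref{eq:tail} is an equality for almost every $u\ge X$. It is also an equality for $u<X$, and both sides are right-continuous. So it is an equality for every $u$, and $q=\tilde q$ almost surely. This proves (c).

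\emph{Step 4: concavity and existence.} By \eqref{eq:mix}, a mixture of admissible menus is admissible. Theorem~\ref{thm:rent} and Proposition~\ref{prop:lower} then give $U_{\lambda q+(1-\lambda)q'}\le\lambda U_q+(1-\lambda)U_{q'}$, so $\Phi$ is concave.

Let $q^l$ be a maximizing sequence. By Helly's theorem and weak$^*$ compactness, we may assume that $q^l\to q$ pointwise and that the associated allocation rules converge weak$^*$ in $L^\infty(F_1\otimes\dots\otimes F_n)$. The limit rule has interim probabilities $q$ almost surely, so $q\in\mathcal Q$. The value of a chain is continuous in the finitely many probabilities it involves. Hence $U_{q_i}\le\liminf_lU_{q_i^l}$ pointwise, and Fatou's lemma gives $\Phi(q)\ge\limsup_l\Phi(q^l)$.
\end{proof}

Theorem~\ref{thm:rent} and Proposition~\ref{prop:lower} also answer the narrower question of DKS, without Assumption~C.

\begin{corollary}[Efficient auctions]\label{cor:eff}
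Let the bidders be symmetric, with $F$ atomless and a kernel that satisfies the SMLRP and OC. Among admissible mechanisms in which the highest type wins, an equity--call auction minimizes the rent of every type and maximizes revenue. Its rents are $U_q$ with $q=F^{n-1}$.
\end{corollary}

\begin{example}[The equity share is needed]\label{ex:equity}
Take any kernel on $\Theta=(0,\infty)$ with the SMLRP and OC. For $\theta\in\{1,2\}$ define $\kappa_\theta$ by $\pi(\kappa_\theta,\theta)=\frac12\pi(1,\theta)$. At $X=0$, Lemma~\ref{lem:call}(c) gives $\kappa_1<\kappa_2$. Fix $X\in(0,m(1,1))$ so small that this still holds, and define $\theta_L<1$ by $\pi(1,\theta_L)=0$. Two bidders have types $\theta_L,1,2$ with probabilities $1-2p,p,p$. We let $p\to0$.

The symmetric efficient probabilities tend to $(\frac12,1,1)$. The chain $(\theta_L,2)$ has limiting value $\pi(\kappa_2,2)$, which exceeds the limiting value $\pi(\kappa_1,2)$ of $(\theta_L,1,2)$. So the least rents of types $\theta=1,2$ tend to $\frac12\pi(1,\theta)$, and both are set by the contract of the lowest type.

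Now take any symmetric optimal mechanism, with probabilities $q$ and rents $U$; one exists because $\Phi$ is concave. Its loss of surplus plus its expected rents cannot exceed the expected rents just computed, which are $O(p)$. Hence $q(\theta_L)\to\frac12$. By Lemma~\ref{lem:call}(b), $U(\theta)\ge q(\theta_L)\pi(1,\theta)$. It follows that $U(\theta)\to\frac12\pi(1,\theta)$ for $\theta=1,2$ and that the loss of surplus is $o(p)$, which forces $q(2)\to1$. If type $2$ had a call curve, its strike would tend to $\kappa_2$. By imitating him, type $1$ would obtain in the limit $\pi(\kappa_2,1)>\pi(\kappa_1,1)=\lim U(1)$. So for small $p$, every symmetric optimal equity--call auction has $\alpha<1$ for the highest type.
\end{example}

\section{First-price auctions with calls}

In this section the bidders are symmetric and $T=[\theta_L,\theta_H]$, with $\theta_L>X$. Each bidder names a strike in $[0,\infty]$. The lowest strike wins, ties are broken uniformly, and the winner gives the seller the call he named. A \emph{reserve} is a highest acceptable strike; when there is one, bidders may abstain.

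\subsection{Optimality under strong competition}

\begin{theorem}\label{thm:reserve}
Let $Z=\theta\zeta$ satisfy the SMLRP, where $\zeta$ has a positive, continuously differentiable density $g$ on $(0,\infty)$. There is $N_0$, depending only on $g$, $X$ and $T$, with the following property. If $F$ has a positive, continuous, log-concave density $f$ on $T$ and $(n-1)f(\theta_H)\ge N_0$, then the first-price auction with calls and a suitable reserve has a symmetric equilibrium that is optimal among all admissible mechanisms.
\end{theorem}

\begin{proof}
Let $\kappa_0(\theta)$ solve $\pi(\kappa_0,\theta)=0$. Put $\bar\kappa=\kappa_0(\theta_L)<\infty$, $K=[X,\bar\kappa]\times T$, $\gamma=\min_KG>0$ and $\delta=1/((n-1)f(\theta_H))$. With $\eta(y)=yg(y)/\Pr(\zeta>y)$, define
\[
a=\partial_\theta\log G(\kappa|\theta)=\frac{\eta(\kappa/\theta)}{\theta},\qquad b=\partial_\theta m-a\pi=G\,\partial_\theta(\pi/G).
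\]
The function $\eta$ is positive, and it is non-decreasing because every $r_{st}$ is increasing. Also $\partial_\theta m=E[\zeta\mathbf 1_{\{\zeta<\kappa/\theta\}}]\in(0,1)$.

\emph{Step 1: virtual values.} Fix a continuous schedule $\kappa:T\to[X,\bar\kappa]$ and evaluate $a$ and $b$ along it. For any admissible menu, Lemma~\ref{lem:call}(a) gives, for $t>s$,
\[
U(t)\ge q(s)\pi(\kappa(s),t)+r_{st}(\kappa(s))\big[U(s)-q(s)\pi(\kappa(s),s)\big].
\]
The two sides agree at $t=s$, so $U'\ge aU+bq$ almost everywhere. We integrate this inequality, as in the comparison argument of \citet{Orrillo}, and obtain $U(t)\ge\int_{\theta_L}^t\exp(\int_s^ta)\,b(s)q(s)\,ds$. By \eqref{eq:rev} and Fubini's theorem, revenue is at most $\sum_iE[q_i(\theta_i)\varphi(\theta_i)]$, where
\begin{equation}\label{eq:virtual}
\varphi(s)=s-X-b(s)L(s),\qquad L(s)=\int_0^{\theta_H-s}\exp\Big(\int_s^{s+u}a\Big)\frac{f(s+u)}{f(s)}\,du .
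\end{equation}
Equality holds if, for each bidder, $U(\theta_L)=0$ and $U'=aU+bq$.

\emph{Step 2: the candidate bids.} Fix a cutoff $\tau\in T$. On $[\tau,\theta_H]$ let $q=F^{n-1}$ and solve
\begin{equation}\label{eq:ode}
U'=q\,\partial_\theta m(\kappa,\theta),\qquad q\,\pi(\kappa,\theta)=U,\qquad U(\tau)=0 .
\end{equation}
To do so, determine $\kappa$ from the second equation, truncated to $[X,\bar\kappa+1]$. The right side of the first is then continuous, and it is uniformly Lipschitz in $U$ because $\partial_\kappa\partial_\theta m=aG$. So there is a unique solution, and it is continuous in $\tau$.

For $\theta>\tau$ we have $0<U(\theta)\le\int_\tau^\theta q$. Hence $\kappa(\theta)>\kappa_0(\theta)>X$, and $\kappa(\theta)\to\kappa_0(\tau)$ as $\theta\downarrow\tau$. Where the truncation is slack, differentiation gives
\begin{equation}\label{eq:strike}
\kappa'=-\frac{q'}{q}\,\frac{\pi}{G}<0 .
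\end{equation}
So the truncation never binds, and $\kappa\le\bar\kappa$. Log-concavity of $f$ makes $q/q'=F/((n-1)f)$ non-decreasing. Thus $\int_\tau^\theta q\le q(\theta)^2/q'(\theta)$, and $\pi\le q/q'\le\delta$.

Below $\tau$ set $q=U=0$ and $\kappa=\kappa_0$, so that $\kappa'=-\partial_\theta m/G$ there. The schedule is continuous on $T$, and along it
\begin{equation}\label{eq:bounds}
0\le\pi\le\delta,\qquad -1/\gamma\le\kappa'\le0\quad(\theta\ne\tau).
\end{equation}

\emph{Step 3: the cutoff.} For $\delta$ small, $b>0$ at every point of $K$ where $\pi\le\delta/\gamma$, and in particular along the schedule. Write $y=\kappa(\theta)/\theta$. Then $b=E[\zeta\mathbf 1_{\{\zeta<y\}}]-\eta(y)\big(E\min(\zeta,y)-X/\theta\big)$, and along the schedule
\[
\frac{db}{d\theta}=-\frac{\eta(y)X}{\theta^2}-\eta'(y)\,\frac{\pi}{\theta}\,\frac{dy}{d\theta}.
\]
By \eqref{eq:bounds} this is negative for $\delta$ small. Both restrictions on $\delta$ depend only on $g$, $X$ and $T$, and they define $N_0$.

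Since $y$ is decreasing, so is $a$. With log-concavity of $f$, this makes $L$ non-increasing. Hence $\varphi$ is strictly increasing, whatever $\tau$ is. The number $\varphi(\tau)$, computed with the schedule of cutoff $\tau$, is continuous in $\tau$ by dominated convergence, and it is positive at $\tau=\theta_H$. Choose $\tau=\theta_L$ if this number is non-negative there, and otherwise choose $\tau$ so that it is zero. Awarding the project to the highest type above $\tau$ then maximizes $\sum_iE[q_i\varphi]$. By \eqref{eq:ode}, the candidate attains the bound of Step~1.

\emph{Step 4: equilibrium.} Let the reserve be $\kappa_0(\tau)$. Types $s\ge\tau$ bid $\kappa(s)$, and the others abstain. Put $\rho=\pi/G$. By \eqref{eq:strike}, for $s>\tau$ and $t\in T$,
\[
\frac{d}{ds}\big[q(s)\pi(\kappa(s),t)\big]=q'(s)\,G(\kappa(s)|t)\,\big[\rho(\kappa(s),t)-\rho(\kappa(s),s)\big].
\]
At any $t$ where the last bracket vanishes, $\pi(\kappa(s),t)\le\delta/\gamma$, so the derivative of the bracket in $t$ is $b/G>0$. Every zero is thus a crossing from below. Hence $t=s$ is the only zero, and the bracket has the sign of $t-s$. A type $t\ge\tau$ therefore does best with $s=t$, and earns $U(t)\ge0$. A type $t<\tau$ does best with $s=\tau$, and earns at most zero by bidding. Strikes below $\kappa(\theta_H)$ are worse than $\kappa(\theta_H)$, which already wins surely.
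\end{proof}

\subsection{The ranking by steepness can be reversed}

Let $\Pi_0=E[\theta_{(2)}]-X$, where $\theta_{(2)}$ is the second highest type. This is the revenue of a standard cash auction without a reserve. Every admissible mechanism in which the highest type wins and $U(\theta_L)=0$ earns at least $\Pi_0$. Indeed, for $s<t$,
\[
U(t)-U(s)\le W_t(t)-W_t(s)\le F^{n-1}(t)(t-s),
\]
so $U(t)\le\int_{\theta_L}^tF^{n-1}$, which is the rent in the cash auction. This applies, for instance, to efficient auctions with debt, the flattest feasible security.

\begin{theorem}\label{thm:reverse}
Take any kernel on $\Theta=(0,\infty)$ with the SMLRP, any $n\ge3$ and any $\epsilon>0$. There are $X>0$ and a prior with a positive continuous density on an interval $[\theta_L,\theta_H]$, $\theta_L>X$, with the following property. The first-price auction with calls and no reserve has a symmetric equilibrium, possibly mixed, and every symmetric equilibrium has revenue below $\epsilon\,\Pi_0$.
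\end{theorem}

\begin{proof}
\emph{Step 1: the investment.} Fix $p\in(0,\frac14)$ and $H>2$, and put $c=\frac12p^{n-1}m(1,1)$. For $X\in(0,m(c,1))$ small enough, there are no $s\in[1,2]$, $t\in[H,2H]$ and $c\le\kappa\le\kappa'\le\infty$ with
\begin{equation}\label{eq:never}
\frac{\pi(\kappa,s)}{\pi(\kappa',s)}\le\min\Big\{\frac12,\ \frac{\pi(\kappa,t)}{\pi(\kappa',t)}\Big\}.
\end{equation}
Otherwise let $X\to0$ and take a limit point. It satisfies \eqref{eq:never} with $m$ in place of $\pi$. The first bound gives $\kappa<\kappa'$, and the second then contradicts Lemma~\ref{lem:call}(c). Fix such an $X$, and note that $X<c<\frac12m(1,1)$.

\emph{Step 2: the prior.} Define $\theta_L$ and $\theta_*$ by $m(2,\theta_L)=m(1,\theta_*)=X$, so that $X<\theta_L<\theta_*<1$. Choose a positive continuous density on $[\theta_L,2H]$ with mass $p$ on $[\theta_L,\theta_*)$, at least $1-3p$ on $[1,2]$, at most $1/H$ on $(2,H)$, and $p$ on $[H,2H]$.

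\emph{Step 3: the highest types rarely win.} In a symmetric equilibrium, let $\mu$ be the distribution of bids and $w(\kappa)$ the winning probability, which is non-increasing. We have $w>0$ $\mu$-almost everywhere. Types below $\theta_*$ lose money if they win with a strike of at most $1$, so almost surely they bid above $1$. Hence $w(1)\ge p^{n-1}$, and every type $\theta\ge1$ earns at least $p^{n-1}\pi(1,1)\ge c$. Every best reply of such a type is therefore at least $c$. It is not an atom of $\mu$, since a slightly lower strike would then be better. So at such a bid $w(\kappa)=\mu((\kappa,\infty])^{n-1}$.

The bids with $\mu((\kappa,\infty])>4p$ have mass at most $1-4p$, which is less than the mass of the types in $[1,2]$. So some $s\in[1,2]$ has a best reply $\kappa'$ with $w(\kappa')\le(4p)^{n-1}$. Suppose that a type $t\ge H$ has a best reply $\kappa$ with $w(\kappa)>2w(\kappa')$. Then $\kappa<\kappa'$, and the optimality of the two bids gives
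\[
\frac{\pi(\kappa,s)}{\pi(\kappa',s)}\le\frac{w(\kappa')}{w(\kappa)}\le\frac{\pi(\kappa,t)}{\pi(\kappa',t)} .
\]
This implies \eqref{eq:never}, a contradiction. Types in $[H,2H]$ thus win with probability at most $2(4p)^{n-1}$.

\emph{Step 4: revenue.} Revenue is at most the expected type of the winner, and so at most $2+n+n(4p)^nH$. On the other hand, $\Pi_0\ge p^2(H-X)\ge p^2H/2$. The ratio is at most
\[
\frac{2(n+2)}{p^2H}+2n\,4^np^{n-2},
\]
which is below $\epsilon$ if $p$ is chosen small and then $H$ large.

\emph{Step 5: existence.} Restrict bids to the multiples of $2^{-l}$ in $[0,2]$. Kakutani's theorem, applied to the distribution of bids, gives a symmetric equilibrium. Let $\sigma_l$ be its joint law of type and bid, with bid marginal $\mu_l$. Along a subsequence $\sigma_l\to\sigma$ weakly; let $\mu$ be the bid marginal of $\sigma$.

Given $\theta>\theta_L$, choose $\theta'\in(\theta_L,\theta)$ and a dyadic $\kappa$ with $\pi(\kappa,\theta')<0<\pi(\kappa,\theta)$. Types below $\theta'$ bid above $\kappa$. So for large $l$, all types above $\theta$ earn at least $e_\theta=F(\theta')^{n-1}\pi(\kappa,\theta)>0$.

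Suppose $\mu$ has an atom of mass $4\lambda$ at $\kappa^\circ$. Take $\theta>\theta_L$ with $F(\theta)<\lambda$, take $0<d<\lambda^{n-1}e_\theta/6$, and let $J=(\kappa^\circ-d,\kappa^\circ+d)$. For large $l$ we have $\mu_l(J)>3\lambda$. Then some type above $\theta$ has a best reply $\kappa\in J$ with $\mu_l(J\cap[0,\kappa])\ge\lambda$. Since $\kappa\ge e_\theta>3d$, there is a permitted bid in $(\kappa^\circ-2d,\kappa^\circ-d]$. Moving to it raises his winning probability by at least $\lambda^{n-1}/2$ and lowers his profit on winning by at most $3d$. He gains at least $\lambda^{n-1}e_\theta/2-3d>0$, a contradiction.

So $\mu$ is atomless. The winning probabilities therefore converge uniformly to the continuous function $\mu((\kappa,2])^{n-1}$, and payoffs converge uniformly. Hence $\sigma$ is concentrated on best replies in $[0,2]$. Strikes above $2$ never win, so $\sigma$ is an equilibrium of the unrestricted auction.
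\end{proof}

\begin{remark}[Two bidders]
For $n=2$ the same proof gives the conclusion with the second-price equity auction in place of the cash auction. There the winner keeps the share $X/\theta_{(2)}$. Since $X<\frac12$, that auction earns at least $p(1-3p)H/2$, against at most $4+32p^2H$ with calls.
\end{remark}

Theorem~\ref{thm:reverse} does not contradict DKS or \citet{Orrillo}, since Assumption~C fails in these environments. It shows that this assumption, unlike strict monotonicity of the score, cannot be removed from their first-price rankings.

\section{Concluding remarks}

Likelihood ratios identify the call as the best protection against imitation by higher types. They do not control imitation by lower types, and a first-price auction with calls can therefore select the wrong winner. Under ordered concavity one more instrument, an equity share, deters the lower types at no cost in rents, and the seller's problem becomes a concave program in the winning probabilities. Two questions remain. One is how complex the optimal securities must be when ordered concavity fails. The other is whether the tangency construction survives affiliated signals, where the winning probability attached to a report depends on the true type.

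\end{document}
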